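# A Moore bound for regular subgraphs of every fixed degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moore bound controls the order of the smallest 2-regular subgraph of a graph in terms of its average degree. For $s\ge3$, Janzer, Sudakov and Tomon conjectured that every $n$-vertex graph of average degree $d$, where $c\log\log n\le d\le n^{1-2/s}$, has an $s$-regular subgraph on $nd^{-s/(s-2)}\operatorname{polylog}n$ vertices. This would be optimal up to the polylogarithmic factor. Hunter, Janzer, Janzer and Sudakov recently obtained this bound for even $s$, with "$s$-regular" weakened to "minimum degree at least $s$".

We prove that for every fixed $s\ge 3$, odd or even, average degree $d\ge c\log\log n$ forces an exactly $s$-regular subgraph on
$$\big(nd^{-s/(s-2)}+(n/d)^{2/s}\big)\operatorname{polylog}n$$
vertices. This establishes the conjecture for all $d\le n^{(s-2)^2/(s^2-2s+4)}$. We do not settle it for larger $d$. The proof uses entropy to build almost regular subgraphs from random vertex sets, and makes them exactly regular by a cyclic absorption argument.

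## 1 Introduction

How small an $s$-regular subgraph must a graph with $n$ vertices and average degree $d$ contain? For $s=2$ this asks for the girth, and the Moore bound of Alon, Hoory and Linial [AHL02] gives a cycle of length about $2\log_{d-1}n$. For $s\ge3$, even existence is difficult. That is the Erdős–Sauer problem, which Janzer and Sudakov resolved following work of Pyber [Pyb85].

**Fact 1.1** ([JS23]). *For every $s$ there is a constant $c$ such that every $n$-vertex graph of average degree at least $c\log\log n$ has an $s$-regular subgraph.*

**Generalized girth.** Other analogues of girth lead to polynomial trade-offs between density and size. Feige [Fei08] conjectured such a trade-off for even covers in hypergraphs. Guruswami, Kothari and Manohar [GKM21] proved it up to polylogarithmic factors using *Kikuchi graphs* [WAM19], whose vertices are sets of vertices of the original hypergraph. Hsieh, Kothari and Mohanty [HKM22] reduced the loss to one logarithm with a diagonal certificate and an edge deletion step. The last logarithm was removed in [BKNPW26, SH26].

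For graphs, Janzer, Sudakov and Tomon [JST22] proved a conjecture of Feige and Wagner: if $s\le d\le n^{1-2/s}$, then some $\tilde O(nd^{-s/(s-2)})$ vertices span *average* degree at least $s$. Random graphs show that $\Omega(nd^{-s/(s-2)})$ vertices can be necessary [JST22, Proposition 1.1]. The *minimum* degree version is a question of Erdős, Faudree, Rousseau and Schelp. Hunter, Janzer, Janzer and Sudakov [HJJS26] proved the same bound for it when $s$ is even. For odd $s$, they treat $d\ge n^{1-2/s+\varepsilon}$, where the subgraph has bounded order.

**Moore bound for regular subgraphs.** The following conjecture strengthens both graph statements.

**Conjecture 1.2** (Conjecture 3.1 of [JST22]). *For every $s\ge3$ there is $c$ such that, for large $n$ and $c\log\log n\le d\le n^{1-2/s}$, every $n$-vertex graph of average degree at least $d$ has an $s$-regular subgraph on at most $nd^{-s/(s-2)}(\log n)^c$ vertices.*

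Above this range, Janzer [Jan23a, Jan23b] found $s$-regular subgraphs of bounded order when $d\ge n^{1-2/s+\varepsilon}$ and $s$ is even or equal to $3$. Inside the range, sampling vertices and applying Fact 1.1 gives the bound $\tilde O(n/d)$.

### 1.1 Our results

**Theorem 1.3.** *For every integer $s\ge3$ there is $c$ such that, for large $n$, every $n$-vertex graph of average degree at least $d\ge c\log\log n$ has an $s$-regular subgraph on at most*
$$\big(nd^{-s/(s-2)}+(n/d)^{2/s}\big)(\log n)^c$$
*vertices.*

The first term dominates exactly when $d\le n^{\gamma_s}$, where
$$\gamma_s=\frac{(s-2)^2}{s^2-2s+4}=\Big(1-\frac2s\Big)\Big(1-\frac4{s^2-2s+4}\Big).$$

**Corollary 1.4.** *For every $s\ge3$, Conjecture 1.2 holds for $c\log\log n\le d\le n^{\gamma_s}$.*

In this range, therefore, the average degree, minimum degree and regular versions have the same answer up to polylogarithmic factors. For odd $s$, the works above do not give this even for minimum degree.

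We do not prove the conjecture for $n^{\gamma_s}<d\le n^{1-2/s}$. For $s=7$, say, we reach $d=n^{25/39}\approx n^{0.64}$, while the conjecture extends to $n^{5/7}\approx n^{0.71}$. In the remaining range, Theorem 1.3 gives $\tilde O(n^{4/(s^2-2s+4)})$ vertices. Its second term is needed only for the codegree estimate in Lemma 3.2(b).

**Key ideas.** As in [HJJS26], we first find an almost regular subgraph by replacing the vertices of a small pattern with large sets and its edges with matchings. They finish with the sunflower lemma, which can create vertices of degree above $s$. Our method differs at both stages.

We build the subgraph in layers and use entropy to show that the sets in each layer are almost independent. The pattern needs no reflection symmetry, so odd $s$ fits into the same argument. The required second moment bounds come from diagonal certificates in the spirit of [HKM22], which we test only against nonnegative vectors.

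For exactness we use absorption, in the general sense of [RRS06]. Each of our absorbers has defects of its own. However, it can repair either of two prescribed sets of defects while leaving the *same* defects behind. We show that $O(\log n)$ such absorbers can be arranged in a cycle, each repairing the previous one.

**Organization.** Section 2 proves the lemma that closes this cycle and outlines the rest. Section 3 reduces Theorem 1.3 to completing a matching to an almost regular subgraph. Section 4 reduces that task to a version with random inputs, which Sections 5 and 6 solve. Appendix A prepares the host graph.

## 2 Warm-up: closing a cycle of absorbers

### 2.1 Short cycles from common successors

Myers [Mye03] and Daskalakis, Mehta and Papadimitriou [DMP09] studied digraphs in which every small set of vertices has a common neighbor. Such digraphs can have arbitrarily large girth [AHL+15]. As far as we recall, a doubly logarithmic upper bound on their girth has been observed before, and we do not claim it as new. We need a layered form.

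**Lemma 2.1.** *Let $\mathcal D_i$, $i\in\mathbb Z_{2g}$, be nonempty sets with $\log_2|\mathcal D_i|<2^g$, with arcs from each $\mathcal D_{i-1}$ to $\mathcal D_i$. Suppose that any two elements of $\mathcal D_{i-1}$, not necessarily distinct, have a common out-neighbor. Then there are $x_i\in\mathcal D_i$ with $x_{i-1}\to x_i$ for all $i\in\mathbb Z_{2g}$.*

*Proof.* Fix a common out-neighbor $f_i(x,x')\in \mathcal D_i$ for each pair. Given a law $\mu_0$ on $\mathcal D_0$, let $\mu_i$ be the law of $f_i(x,x')$ for independent $x,x'\sim\mu_{i-1}$. By Brouwer's theorem we may choose $\mu_0$ so that $\mu_{2g}=\mu_0$.

Put independent samples of $\mu_0$ at the leaves of a binary tree of depth $g$, and evaluate $f_1,\dots,f_g$ towards the root. Since the leaves are independent, their mutual informations with the root sum to at most $\log_2|\mathcal D_g|<2^g$ bits. Some leaf therefore has mutual information less than one bit with the root.

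The support of a joint law with mutual information $I$ has measure at least $2^{-I}$ under the product of its marginals. Hence, with probability greater than $1/2$, independent samples $x\sim\mu_0$ and $y\sim\mu_g$ are joined by a directed path of length $g$ from $x$ to $y$. The same holds for paths from $y$ to $x$. Some pair has both. ∎

### 2.2 Overview of the proof

Let $a=\lfloor s/2\rfloor$, $r=nd^{-s/(s-2)}$ and $K=n/r$. A vertex has a neighbor in a random $r$-set with probability about $d/K=K^{-2/s}$. If $s=2a$, we thus expect $n(d/K)^a=r$ vertices with a neighbor in each of $a$ random $r$-sets. If $s=2a+1$, we expect $nd(d/K)^{2a}=r$ *edges* both of whose ends have such neighbors. Edges serve as building blocks for odd degree in [JN17, Jan23b] as well.

So random sets of size slightly above $r$ produce new sets of the same size, whose vertices each still need $a$ edges. We show that the new sets are again almost random, so the step can be repeated. By planning $O(\log\log n)$ steps ahead, we can also make a few of the new sets attach to random targets given in advance. A long sequence of layers then serves many targets, and its defects lie mostly at its two ends.

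A worst-case target can be traded for polylogarithmically many random ones by growing a random tree from it. This lets us complete any small matching to a subgraph with far fewer defects. Taking the matching along alternating paths gives the absorbers for Lemma 2.1.

## 3 The Moore bound for regular subgraphs

**Notation and parameters.** Fix $s\ge3$ and $a=\lfloor s/2\rfloor$. From now on the given graph $G$ has $N$ vertices and average degree $\bar d$, large enough for Fact 1.1. Put
$$L=\ln N,\qquad r=N\bar d^{-s/(s-2)}+(N/\bar d)^{2/s}\ge1 .$$
We write $f\lesssim g$ if $f\le L^cg$ with $c$ depending only on $s$. The letter $\Lambda$ denotes a factor $\lesssim1$ that may change between occurrences. Set
$$\delta=L^{-c_1},\qquad C=L^{c_2},\qquad D=L^{c_3},\qquad m=\lceil Cr\rceil,$$
where $c_1,c_2,c_3$ are chosen sufficiently large in this order. *The exponents hidden in $\lesssim$ and $\Lambda$ never depend on $c_1,c_2,c_3$.* We write $J$ for an all-ones matrix and $\circ$ for the entrywise product.

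### 3.1 The host graph

The next three lemmas are proved in Appendix A.

**Lemma 3.1** (Host). *Either $G$ has an $s$-regular subgraph on $\lesssim rD^3$ vertices, or it has a bipartite subgraph $H$, with $n$ vertices, maximum degree $d$ and adjacency matrix $A$, for which the following hold with $K=n/r$.*

1. *$d,K\ge D$, and all degrees are at least $d/25$.*
2. *The normalized biadjacency matrix has second singular value at most $1-L^{-3}$.*
3. *$\mathbf 1_X^\top A\mathbf 1_Y\lesssim|Y|\big(1+d(|X|/n)^{1-2/s}\big)$ whenever $|X|\le|Y|$.*
4. *$K^{1-2/s}\lesssim d$ and $K\lesssim d^{2/s}n^{1-2/s}$.*

We may assume that $H$ exists. Note that $1/d\lesssim K^{-1/3}$ and $m/n\lesssim C/K$. Let $B=A/d+J/n$. Its entries are at most $2/d$ and its row sums are at most $2$.

**Lemma 3.2** (Expansion and codegrees).

*(a) For every nonnegative vector $x$ and every $\theta>0$,*
$$\|Bx\|_2^2\lesssim(1/d+\theta)\|x\|_2^2+\|x\|_1^2/(\theta^2n).$$

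*(b) Let $0\le i,j\le a$ and $i+j\ge2$, with $j=0$ if $s$ is even. Every row sum of $(B^2)^{\circ i}\circ\big(B(B^2)^{\circ j}B\big)$ is $\lesssim K^{1-i-j}$.*

Put $g=\lceil2L\rceil$ and $q=1/(6g)$. We use disjoint *zones* $V_i\subseteq V(H)$, $i\in\mathbb Z_{2g}$, each a disjoint union of *classes*. Zone $V_i$ consists of:

- a class $U_i$ of rate $q$;
- a class $W_i$ of rate $q_W=qL^{-11}$;
- $\lesssim1$ *small classes* of equal rate and total rate $q$, as many as Section 4 requires.

**Lemma 3.3** (Classes). *The classes can be chosen so that every vertex $v$ of $H$ has $(1\pm\delta)q'\deg(v)$ neighbors in every class of rate $q'$, and every $H[U_i]$ has normalized second singular value at most $1-L^{-3}/2$.*

Let $\tau=\lceil L^5\rceil$. After at least $\tau$ steps, the random walk on $H[U_i]$ is pointwise within a factor $2$ of its stationary law on the appropriate side.

### 3.2 From almost regular to regular

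The *deficiency* of a graph of maximum degree at most $s$ is $\sum_v(s-\deg v)$. Put $\lambda_0=4s(\tau+1)$. The main work is the following lemma.

**Lemma 3.4** (Completion). *There is $b$ with $m\le b\lesssim m$ such that the following holds for all $i$. Every matching in $H[U_i]$ on at most $\lambda_0b$ vertices is an induced subgraph of some $X\subseteq H[V_i\setminus W_i]$ with $\lesssim m$ vertices, maximum degree at most $s$, and deficiency at most $b/2$.*

*Proof of Theorem 1.3 by Lemma 3.4.* Let $\mathcal D_i$ be the set of nonzero functions $V_i\to\{0,\dots,s\}$ whose sums over the two sides of $H$ are equal and at most $b$. For $x\in\mathcal D_{i-1}$ and $y\in\mathcal D_i$, draw an arc $x\to y$ if there is a subgraph $Z$ with $\lesssim m$ edges such that:

- every edge of $Z$ has one end in $V_i$ and the other in $V_{i-1}\cup V_i$;
- $\deg_Z(v)=x(v)$ for $v\in V_{i-1}$;
- $\deg_Z(v)+y(v)\in\{0,s\}$ for $v\in V_i$.

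Along a cycle as in Lemma 2.1, these subgraphs are nonempty and edge-disjoint. Their union has $\lesssim m$ edges and all degrees in $\{0,s\}$, which proves the theorem. Since $\log_2|\mathcal D_i|\le N\log_2(s+1)<2^g$, it remains to find a common out-neighbor of any $x,x'\in\mathcal D_{i-1}$. Write $U=U_i$ and $W=W_i$.

*Entering the zone.* We give each $v\in V_{i-1}$ a private set of $x(v)+x'(v)$ neighbors in $W$, of which $x(v)$ belong to $x$ and the others to $x'$. If Hall's condition failed, some nonempty set $S$ of at most $4b$ vertices would have fewer than $2s|S|$ neighbors in $W$. Lemmas 3.1(3) and 3.3 would then give $d\lesssim1+d(b/n)^{1-2/s}$. This is false because $d,K\ge D$.

*Routing.* Give each chosen vertex of $W$ exactly $s-1$ stubs. Pair the stubs belonging to $x$ so that each pair has one stub on each side, and do the same for $x'$. Independently for each pair, located at $w,w'$, choose uniform neighbors $u,u'\in U$ of $w,w'$. Then take a random walk of length $2\tau+1$ in $H[U]$ from $u$, conditioned to end at $u'$.

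The expected number of endpoints at any vertex is $O(q_W/q)$. By the choice of $\tau$, the law of each position of a walk is at most $4$ times its law under the unconditioned walk from the nearer endpoint. The degrees in $H[U]$ are within a constant factor of each other, so all powers of the transition matrix have bounded column sums. The expected number of walks through any vertex is therefore $O(\tau q_W/q)$.

For a fixed walk, the probabilities of meeting the other walks thus sum to $O(\tau^2q_W/q)\le1/8$. The Local Lemma applies when each bad event has probability at most $1/8$ and its neighbors have total probability at most $1/4$ [MR02]. So the walks can be chosen pairwise disjoint. Erasing loops gives paths $w,u_1,\dots,u_{2l},w'$ with disjoint interiors.

*Switching.* The edges $u_1u_2,u_3u_4,\dots,u_{2l-1}u_{2l}$ of all these paths form a matching on at most $\lambda_0b$ vertices. Let $X$ be its completion. The deficiencies of the two sides of $X$ differ by a multiple of $s$. Add unused vertices of $U$ as isolated vertices to make them equal, and then add one more on each side. Define $y=s-\deg_X$ on $V(X)$ and $y=0$ elsewhere. Then $y\in\mathcal D_i$.

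On each path belonging to $x$, remove the matching edges from $X$ and insert the other edges. The inserted edges are new because the matching is induced. Also insert the edges from $V_{i-1}$ to $W$ that belong to $x$. Degrees on $V(X)$ are unchanged, and each vertex of $W$ has degree $0$ or $s$. Hence $x\to y$, and in the same way $x'\to y$. ∎

## 4 Completing a matching

A *population* of law $\mu$ is a multiset of $m$ independent samples from $\mu$. It plays the role of a random vertex of a Kikuchi graph. Fix a zone and write $U=U_i$. Let $\pi^1,\pi^2$ be the laws proportional to $\deg_H$ on the two sides of $U$.

**Lemma 4.1** (Serving random requests). *For every $1\le\lambda\lesssim1$ there is an integer $Q$ with $\lambda\le Q\lesssim1$ for which, using $\lesssim1$ small classes, we can jointly sample:*

- *$2Q$ independent populations, $Q$ of each law $\pi^1,\pi^2$, whose elements are called requests;*
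- *a subgraph $Z$ of $H$ with $\lesssim m$ vertices, inside these small classes;*
- *a matching between requests and vertices of $Z$, along edges of $H$.*

*Counting the matching edges, the vertices of $Z$ have degree at most $s$. Their deficiency plus the number of unmatched requests has expectation at most $Qm/\lambda$.*

*Proof of Lemma 3.4 by Lemma 4.1.* We build a random graph together with a homomorphism to $H$, and remove collisions at the end. Let $b\ge m$. The parameters $\lambda_1$ and $Q'$ below do not depend on $b$.

*Spreading out.* From each vertex of the matching, grow an independent $(s-1)$-ary tree of depth $t_0=\lceil3\ln L\rceil$. Each child is placed at a uniform neighbor in $U$ of its parent. The expected occupation vector of level $t$ is $(s-1)^tx_t$, where $x_0$ is the indicator of the roots, $\|x_t\|_1\le\lambda_0b$, and $x_{t+1}\lesssim Bx_t$.

Put $y_t=n\|x_t\|_2^2/(\lambda_0b)^2$, so $y_0\le K$. If $y_t\le y$ and $1\le y\le K$, then Lemma 3.2(a) with $\theta=y^{-1/3}$ gives $y_{t+1}\le\Lambda y^{2/3}$. Iterating, we obtain $y_t\lesssim K^{(2/3)^t}$. In particular,
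$$\|x_t\|_2^2\lesssim K^{2/3}b^2/n\quad(t\ge1),\qquad\|x_{t_0}\|_2^2\lesssim b^2/n.\tag{1}$$

Each leaf has $s-1$ *slots*, one for each missing edge. Let $\xi(v)$ be the expected number of slots at $v$. Put $\pi=\pi^1+\pi^2$, so $\pi\gtrsim1/n$ on $U$. By (1), the vertices with $\xi(v)>\lambda_1b\pi(v)$ carry $\xi$-mass $\lesssim b/\lambda_1$. Choose $1\le\lambda_1\lesssim1$ so that this mass is at most $b/10$, and abandon the slots at those vertices. Let $\xi'$ be the remaining intensity.

Next make $\lceil2\lambda_1b\rceil$ independent trials. Each creates an isolated vertex, with $s$ slots, at $v$ with probability
$$\frac{\lambda_1b\pi(v)-\xi'(v)}{s\lceil2\lambda_1b\rceil},$$
and otherwise creates nothing. The slots now have intensity exactly $\lambda_1b\pi$. They form $\lesssim b$ independent clusters, each of size at most $\sigma=s^{t_0+1}\lesssim1$.

*Splitting into populations.* Take $Q$ from Lemma 4.1 with $\lambda=10\lambda_1$. For an integer $Q'$ to be chosen, set $b=Q'Qm/\lambda_1\ge m$. Give each slot an independent uniform label in $[Q']\times[Q]$. The slots with a fixed first label form a point process on $U\times[Q]$ with intensity $m\pi$ on each copy of $U$.

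Suppose a cluster contributes $\kappa$ points to this process. Then $\mathbb E\kappa\le\sigma/Q'$ and $\mathbb E[\kappa(\kappa-1)]\le(\sigma/Q')^2$. Discard its contribution if $\kappa\ge2$, couple the remaining Bernoulli point with a Poisson process of the same intensity, and restore the lost intensity with independent Poisson points. This changes $O((\sigma/Q')^2)$ points in expectation.

Summing over clusters and first labels gives $\lesssim b/Q'$ changes. Choose $Q'\lesssim1$ so that this is at most $b/10$. A Poisson process of intensity $m\pi^1$ or $m\pi^2$ becomes a population after at most $\sqrt m$ further expected changes. Thus, for each first label, we have coupled its slots with $2Q$ independent populations.

For each first label, sample the graph of Lemma 4.1 conditionally on these populations, using a separate collection of small classes. No independence between different first labels is needed. Attach the edge of each matched request to the corresponding slot, if there is one. The expected deficiency of the whole graph is at most
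$$\frac b{10}+\frac b{10}+2Q'Q\sqrt m+\frac{Q'Qm}{10\lambda_1}\le\frac{2b}5 .$$

*Removing collisions.* Only vertices placed in $U$ can collide. The expected number of colliding pairs is $\lesssim m/d$ within the trees and $\lesssim m^2/n$ for pairs involving an added isolated vertex. Between different trees it is
$$\lesssim\max_{t\ge1,\ t'\ge0}\|x_t\|_2\|x_{t'}\|_2\lesssim m\sqrt C\,K^{-1/6}$$
by (1). Each of these is $o(b)$. Delete every non-root vertex involved in a collision. The result embeds in $H$, contains the matching as an induced subgraph, and has expected deficiency at most $b/2$. ∎

## 5 Serving random requests

Write $\mathbb H$ for entropy and $\mathbb I$ for mutual information. The *total correlation*
$$\mathrm{TC}(X_1,\dots,X_k)=\sum_i\mathbb H(X_i)-\mathbb H(X_1,\dots,X_k)$$
is the divergence of a joint law from the product of its marginals. The distance between multisets of equal size is the number of replacements needed to turn one into the other. For tuples of multisets, distances add.

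**Fact 5.1.** *(a) (Marton [Mar86].) Let $\nu$ be the law of a tuple of multisets whose $t$ elements in total are sampled independently. Any law $\nu'$ has a coupling with $\nu$ of expected distance at most $\sqrt{t\,\mathrm{KL}(\nu'\|\nu)/2}$.*

*(b) If $X,X'$ are tuples of $\lesssim1$ multisets, each of $m$ vertices or $m$ pairs of vertices, then $\mathbb H(X\mid X')\lesssim1+\mathbb E\operatorname{dist}(X,X')$.*

Part (a) is usually stated for ordered samples. To apply that form, order the elements by their conditional law under $\nu$, which preserves the divergence. Part (b) follows by listing the replacements.

**The pattern.** A *unit* is a single vertex if $s$ is even and an edge if $s$ is odd. Every vertex of a unit has $a$ in-stubs and $a$ out-stubs, so its total degree is $s$.

Start with a root unit. Repeatedly attach a new unit, by one of its out-stubs, to every free in-stub, until there are $h=\lceil11\ln L\rceil$ levels of units. The resulting tree $\mathcal T$ has equal numbers $k\lesssim1$ of free in-stubs and free out-stubs.

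Mark one out-stub of the root unit and one free in-stub as *request stubs*. The *inputs* of $\mathcal T$ are all its free in-stubs together with the marked out-stub. The other $k-1$ free out-stubs are its *outputs*.

A *gadget* consists of two copies of $\mathcal T$, assigned to the sides of $H$ by opposite proper 2-colorings. On each side it has two request stubs, $k-1$ other inputs, and $k-1$ outputs. Number the outputs and the non-request inputs by $1,\dots,2k-2$, so that equal numbers lie on opposite sides.

Fix a prime $p$ with $2k<p\le4k$, and put $T=\lceil2k\lambda\rceil$ and $Q=2Tp^2$. Take $T$ layers of gadgets, each indexed by $\mathbb Z_p^2$. Join output $i$ of gadget $(x,y)$ to input $i$ of gadget $(x+i,y+i^2)$ in the next layer. A nonzero difference $(i-j,i^2-j^2)$ determines $i$ and $j$. Hence:

> (P) The predecessors of a gadget are distinct, as are its successors, and two gadgets share at most one predecessor.

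Complete each remaining input to an edge with a new leaf. There are $Q$ *request leaves* on each side. The other leaves, all attached to the first layer, are *dummies*. Give every gadget vertex its own small class, and give every leaf the class $U$.

**Edge laws.** For a pattern vertex $w$, let $\pi_w$ be the law proportional to $\deg_H$ on its side of its class, and let $q_w$ be the rate of the class. By Lemma 3.3,
$$\pi_w(u)=\frac{\deg(u)}{(1\pm\delta)q_we(H)} .$$
So $1/n\lesssim\pi_w\lesssim1/n$ on its support.

For a pattern edge $e=ww'$, put mass $(1-3\delta)/(q_wq_{w'}e(H))$ on each edge of $H$ between the two supports. The marginals fall short of $\pi_w$ and $\pi_{w'}$ by a relative amount between $\delta$ and $5\delta$ at every point. Add the product of the two shortfalls, divided by their common mass.

The resulting law $\mu_e$ has marginals exactly $\pi_w$ and $\pi_{w'}$. It gives every pair from the two supports probability at least $n^{-3}$, and it produces a non-edge of $H$ with probability at most $5\delta$. Its transition matrices satisfy
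$$P_{ww'}(u,v)\lesssim B(u,v).\tag{2}$$

On any forest in the pattern, these laws define a Markov field. A population of the field projects to a population at each vertex and each edge.

**Lemma 5.2** (Independent ends). *Take a population of the field on a gadget together with either (a) all its input edges or (b) all its output edges. Its projections to the outer ends of these edges have total correlation $\lesssim\delta m$.*

*Proof of Lemma 4.1 by Lemma 5.2.* We sample the layers in order. The *sources* of a layer are the gadgets of the previous layer and the leaves attached to the current one. Suppose the sources $\alpha$ carry independent populations $S^\circ_\alpha$ of their fields. Leaves receive fresh populations, independent of everything sampled earlier.

Let $\beta$ be a gadget in the current layer. For each input edge $e$, let $X_e^\circ$ be the projection of the relevant $S_\alpha^\circ$ to the outer end of $e$. These projections are independent by (P). By Lemma 5.2(a) and Fact 5.1(a), they can be coupled with a population $\hat S_\beta$ of the field on $\beta$ and its input edges so that the outer projections $X_e$ of $\hat S_\beta$ satisfy
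$$\mathbb E\operatorname{dist}(X_e,X_e^\circ)\lesssim\delta^{1/2}m.\tag{3}$$
Sample $\hat S_\beta$ from this coupling given its inputs $(X_e^\circ)$, independently for different $\beta$. Let $S_\beta$ be its projection to $\beta$.

**Claim 5.3.** *The populations $(S_\beta)$ in the current layer have total correlation $\lesssim\delta^{1/4}m$.*

Given the claim, Fact 5.1(a) couples them with independent populations $(S_\beta^\circ)$ at expected distance $\lesssim\delta^{1/8}m$. We use these for the next layer.

After all layers are sampled, take the $m$ copies of each gadget described by $\hat S_\beta$. For every input edge not leading to a dummy, identify its $m$ outer ends with distinct copies of the source vertex, or distinct requests, at the same locations, as far as possible. By (3) and the last coupling, $\lesssim\delta^{1/8}m$ ends fail in expectation.

Delete the failed edges, the edges to dummies, and all non-edges of $H$. Also delete vertices that share a location. Different gadget vertices have different classes, so the expected number of those is $\lesssim m^2/n$. What remains is a subgraph of $H$. Its edges to requests form a matching, because each pattern vertex has at most one request stub.

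The dummies and the unused outputs of the last layer contribute deficiency $2(2k-2)p^2m$. All other losses have expectation $\lesssim\delta^{1/8}m+m^2/n$, hence at most $m$. The total is at most $4kp^2m\le Qm/\lambda$. ∎

*Proof of Claim 5.3.* For an input edge $e$ of $\beta$, let $Y_e$ be the projection of $S_\beta$ to its inner end, and put $I_e=\mathbb I(X_e;Y_e)$. Let $\mathbf X^\circ_\beta$ collect the $X_e^\circ$ entering $\beta$. Let $\mathbf Y_\alpha$ collect the $Y_e$ for the edges leaving the source $\alpha$.

The sources are independent, and the $S_\beta$ are independent given the sources. Therefore
$$\mathbb H((S_\beta))\ge\sum_\beta\mathbb H(S_\beta\mid\mathbf X_\beta^\circ)+\sum_\alpha\mathbb I(S^\circ_\alpha;\mathbf Y_\alpha),$$
which rearranges to
$$\mathrm{TC}((S_\beta))\le\sum_\beta\mathbb I(S_\beta;\mathbf X_\beta^\circ)-\sum_\alpha\mathbb I(S_\alpha^\circ;\mathbf Y_\alpha).\tag{4}$$
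We compare both sums with $\sum_eI_e$.

Given $S_\beta$, the $X_e$ are independent, and each depends only on $Y_e$. Thus $\mathbb I(S_\beta;(X_e))\le\sum_{e\text{ into }\beta}I_e$. By (3) and Fact 5.1(b), the first sum in (4) is at most $\sum_eI_e+\Lambda\delta^{1/2}m$.

For the second sum, let $F_e$ be the projection of $\hat S_\beta$ to $e$. It is a population of law $\mu_e$. Change as few outer endpoints as possible to obtain a multiset of pairs $F_e^\circ$ with projections $X_e^\circ$ and $Y_e$.

One replacement changes the probability of a multiset under the law of $F_e$ by a factor of at most $mn^3$. By Fact 5.1(b), the entropies of $F_e$ and $F_e^\circ$ differ by $\lesssim\delta^{1/2}m$. Since divergence is cross-entropy minus entropy, we get
$$\mathrm{KL}\big((X_e^\circ,Y_e)\,\|\,(X_e,Y_e)\big)\le\mathrm{KL}(F_e^\circ\|F_e)\lesssim\delta^{1/2}m,$$
where the divergences are between laws.

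Let $Y_e^*$ be obtained by taking an independent $\mu_e$-step from every element of $X_e^\circ$. Since $X_e$ and $X_e^\circ$ have the same law, Fact 5.1(a), applied conditionally on $X_e^\circ$, couples $Y_e$ with $Y_e^*$ at expected distance $\lesssim\delta^{1/4}m$.

Now fix $\alpha$. By (P), its successors have no other source in common. So, given $S_\alpha^\circ$, the entries $Y_e$ of $\mathbf Y_\alpha$ are independent, and the law of each depends only on $X_e^\circ$. We can therefore use the couplings independently. Then $(S_\alpha^\circ,\mathbf Y_\alpha^*)$ has the law induced by the field on $\alpha$ and its output edges. Lemma 5.2(b) gives
$$\mathbb I(S_\alpha^\circ;\mathbf Y_\alpha^*)=\sum_{e\text{ out of }\alpha}I_e-\mathrm{TC}(\mathbf Y_\alpha^*)\ge\sum_{e\text{ out of }\alpha}I_e-\Lambda\delta m .$$
For a leaf there is only one edge, and the total correlation is zero. By Fact 5.1(b), replacing $\mathbf Y^*_\alpha$ with $\mathbf Y_\alpha$ loses $\lesssim\delta^{1/4}m$. Substituting into (4) proves the claim. ∎

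## 6 Independence from diagonal certificates

Let $\nu$ be a law on tuples, with marginals $\pi_i$. For a set $I$ of coordinates, define
$$R_I(y)=\frac{\nu_I(y_I)}{\prod_{i\in I}\pi_i(y_i)},\qquad\chi_I=\mathbb E_{y\sim\nu}R_I(y).$$
Put $m_0=\lceil\delta m\rceil$.

**Lemma 6.1.** *Suppose $\nu$ has $\lesssim1$ coordinates, every marginal is at least $n^{-2}$ on its support, and $\sum_{|I|\ge2}m_0^{1-|I|}\chi_I\le\delta^2$. Then the coordinate projections of a population of law $\nu$ have total correlation $\lesssim\delta m$.*

**Lemma 6.2.** *Consider a tree built like $\mathcal T$ with at most $h$ levels, with a leaf at every free in-stub and edge laws as in Section 5. Let $I$ range over sets of these leaves.*

*(a) We have $\sum_{|I|\ge2}m_0^{1-|I|}\chi_I\le\delta^2/2$.*

*(b) If there are exactly $h$ levels and $z$ is an extra leaf attached to the root unit, then $\sum_{I\ne\emptyset}m_0^{-|I|}\chi_{I\cup\{z\}}\le\delta^2/2$.*

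*Proof of Lemma 5.2 by Lemmas 6.1 and 6.2.* The two trees of a gadget are independent, so consider one of them. Part (a) is immediate.

For (b), apply Lemmas 6.1 and 6.2(a) to a single unit, exchanging in-stubs and out-stubs. The populations at the outer ends of all its out-edges have total correlation $\lesssim\delta m$. This handles the root unit.

Add the other units in order of distance from the root. A new unit is attached to an earlier vertex $w$, with population $X_w$. Given $X_w$, its output populations $\mathbf Y$ are independent of all earlier outputs. So they increase the total correlation by at most
$$\mathrm{TC}(\mathbf Y)+\mathbb I(\mathbf Y;X_w)=\mathrm{TC}(\mathbf Y,X_w)\lesssim\delta m .$$
There are $\lesssim1$ units. ∎

*Proof of Lemma 6.1.* Draw the tuples one at a time. Let $y$ be the $t$-th tuple, and let $X=(X_i)$ be the coordinate multisets of the first $t$ tuples. The pair $(X,y)$ determines the previous multisets, which are independent of $y$. Hence step $t$ increases the joint entropy by $\mathbb I(y;X)$. The same applies to each coordinate, so the total correlation increases by
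$$\Delta_t=\sum_i\mathbb I(y_i;X_i)-\mathbb I(y;X).$$
Always $\Delta_t\lesssim1$. It suffices to show $\Delta_t\lesssim\delta$ for $t\ge m_0$.

Let $\phi_i(v)$ be the multiplicity of $v$ in $X_i$ divided by $t\pi_i(v)$. Then $\phi_i\le n^2$, and exchangeability gives $\mathbb I(y_i;X_i)=\mathbb E\ln\phi_i(y_i)$.

Call a tuple $u$ *good* if $\sum_{|I|\ge2}t^{1-|I|}R_I(u)\le\delta$. By Markov's inequality, $y$ is good with probability at least $1-\delta$. For a fixed good $u$, group its coordinates according to which sample supplies them. Summing over partitions $\mathcal P$ of the coordinates,
$$\mathbb E_X\prod_i\phi_i(u_i)\le\sum_{\mathcal P}\prod_{I\in\mathcal P}t^{1-|I|}R_I(u)\le\prod_{|I|\ge2}\big(1+t^{1-|I|}R_I(u)\big)\le e^\delta .$$

Let $f(u,X)=\sum_i\ln\phi_i(u_i)$ for good $u$, and $f=0$ otherwise. For $y'\sim\nu$ independent of $X$, the variational formula for divergence gives
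$$\mathbb I(y;X)\ge\mathbb Ef(y,X)-\ln\mathbb Ee^{f(y',X)}\ge\sum_i\mathbb I(y_i;X_i)-\Lambda\delta .\qquad∎$$

*Proof of Lemma 6.2.* For symmetric matrices, write $M\preccurlyeq M'$ if $x^\top Mx\le x^\top M'x$ for all nonnegative $x$. Both the entrywise order and the positive semidefinite order imply this one. It is preserved by $M\mapsto PMP^\top$ for nonnegative $P$. It is also preserved by entrywise multiplication with a *completely positive* matrix, that is, a sum of matrices $xx^\top$ with $x\ge0$. Completely positive matrices are closed under both operations.

*The recursion.* The *top* of a unit is its vertex nearest the root. In the root unit, it is the vertex $o$ at which $z$ is attached (chosen arbitrarily in part (a)). The *feeders* of a top are the tops or leaves attached to the in-stubs of its unit. There are at most $2a$ of them. Leaves have height $0$, and a top has height one more than its feeders.

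For a top or leaf $w$, and $v,v'$ in the support of $\pi_w$, define
$$E_w(v,v')=\sum_{I\ne\emptyset}m_0^{-|I|}\sum_{y_I}\frac{\Pr[y_I\mid w=v]\,\Pr[y_I\mid w=v']}{\prod_{i\in I}\pi_i(y_i)},$$
where $I$ ranges over sets of leaves in the subtree at $w$. This matrix is completely positive. At a leaf it equals $\Pi_w^{-1}/m_0$, where $\Pi_w=\operatorname{diag}(\pi_w)$.

For odd $s$, let $w'$ be the other vertex in the unit of a top $w$. Conditional independence gives
$$J+E_w=\mathop{\bigcirc}_{c\sim w}P_{wc}(J+E_c)P_{wc}^\top\ \circ\ P_{ww'}\Big(\mathop{\bigcirc}_{c\sim w'}P_{w'c}(J+E_c)P_{w'c}^\top\Big)P_{ww'}^\top,\tag{5}$$
where $\bigcirc$ is the entrywise product over adjacent feeders. For even $s$, omit the factor involving $w'$.

Since $PJP^\top=J$, expanding (5) gives $E_w=\sum_{S\ne\emptyset}\Phi_S((E_c)_{c\in S})$. Here $S$ ranges over sets of feeders. Each $\Phi_S$ is multilinear, and it is $\preccurlyeq$-monotone on completely positive arguments. A nonnegative symmetric matrix is at most its largest row sum times $\mathrm{Id}$. So (2) and Lemma 3.2(b) give
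$$\Phi_S(\mathrm{Id},\dots,\mathrm{Id})\preccurlyeq\Lambda K^{1-|S|}\,\mathrm{Id}\quad(|S|\ge2).\tag{6}$$
For $|S|=1$ we have $\Phi_S(\mathrm{Id})\preccurlyeq\Lambda B^2$, using $B^4\preceq4B^2$.

*Part (a).* We prove by induction that at height $i$,
$$E_w\preccurlyeq(2a+1)^i\,\Pi_w^{-1}/m_0 .$$
By Cauchy–Schwarz, $P_{wc}\Pi_c^{-1}P_{wc}^\top\preceq\Pi_w^{-1}$ along every edge. So the linear terms multiply the coefficient by at most $2a$.

The induction hypothesis also gives $E_c\preccurlyeq(\Lambda n/m_0)\mathrm{Id}$, since $(2a+1)^h\lesssim1$. By (6), a term with $|S|\ge2$ is at most $\Lambda(r/m_0)^{|S|-1}\Pi_w^{-1}/m_0$. These terms sum to at most $\varepsilon\Pi_w^{-1}/m_0$, where $\varepsilon\lesssim1/(\delta C)$. As $\varepsilon\le1$, the induction closes.

Evaluating the same expansion at $\pi_w$ gives
$$m_0\pi_w^\top E_w\pi_w\le\varepsilon+\sum_cm_0\pi_c^\top E_c\pi_c .$$
At a leaf the left side equals $1$. At $o$ it equals $\sum_{I\ne\emptyset}m_0^{1-|I|}\chi_I$, to which each singleton contributes $1$. The terms with $|I|\ge2$ therefore sum to $\lesssim\varepsilon$, which proves (a).

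*Part (b).* Put $\kappa_0=C^{-1/2}$ and $\kappa_{i+1}=\max\{\kappa_i^{1.1},K^{-2}\}$. We prove that at height $i$,
$$J+E_w\preccurlyeq(1+\varepsilon_i)(J+\kappa_iK\,\mathrm{Id}),\tag{7}$$
where $\varepsilon_0=0$ and $1+\varepsilon_{i+1}=(1+\varepsilon_i)^{2a}(1+\Lambda\kappa_0^{1/3})$. At a leaf this follows from $n/m_0\le K/(\delta C)$.

For the inductive step, write $\kappa=\kappa_i$ and substitute (7) into (5):
$$J+E_w\preccurlyeq(1+\varepsilon_i)^{2a}\Big(J+\sum_{S\ne\emptyset}(\kappa K)^{|S|}\Phi_S(\mathrm{Id},\dots,\mathrm{Id})\Big).$$
By (6), the nonlinear terms sum to at most $\Lambda\kappa^2K\,\mathrm{Id}$. For the linear terms use Lemma 3.2(a) with $\theta=\kappa^{1/3}$. Since $1/d\lesssim K^{-1/3}\le\kappa^{1/6}$ and $K\le n$, they sum to at most
$$\Lambda\kappa^{7/6}K\,\mathrm{Id}+\Lambda\kappa^{1/3}J .$$
As $\Lambda\kappa^{7/6}\le\kappa^{1.1}$, this proves (7).

Finally, $1.1^h\ge L$ gives $\kappa_h=K^{-2}$, and $\varepsilon_h\lesssim\kappa_0^{1/3}$. Test (7) at $o$ against the probability vector $x_v=P_{zo}(v,\cdot)$ to get
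$$x_v^\top E_ox_v\le(1+\varepsilon_h)(1+1/K)-1\le\delta^2/2 .$$
The average of the left side over $v\sim\pi_z$ is the sum in (b). ∎

## References

- [AHL02] N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. *Graphs Combin.*, 2002.
- [AHL+15] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602.
- [BKNPW26] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. The hypergraph Moore bound. arXiv:2607.14068.
- [CJMM24] D. Chakraborti, O. Janzer, A. Methuku, R. Montgomery. Regular subgraphs at every density. arXiv:2411.11785.
- [DMP09] C. Daskalakis, A. Mehta, C. Papadimitriou. A note on approximate Nash equilibria. *Theoret. Comput. Sci.*, 2009.
- [Fei08] U. Feige. Small linear dependencies for binary vectors of low weight. In *Building Bridges*, 2008.
- [GKM21] V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.
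- [HJJS26] Z. Hunter, B. Janzer, O. Janzer, B. Sudakov. Small subgraphs of large minimum degree. arXiv:2610.26763.
- [HKM22] J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. arXiv:2207.10850.
- [Jan23a] O. Janzer. Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. *Israel J. Math.*, 2023.
- [Jan23b] O. Janzer. Disproof of a conjecture of Erdős and Simonovits on the Turán number of graphs with minimum degree 3. arXiv:2109.06110.
- [JN17] T. Jiang, A. Newman. Small dense subgraphs of a graph. *SIAM J. Discrete Math.*, 2017.
- [JS23] O. Janzer, B. Sudakov. Resolution of the Erdős–Sauer problem on regular subgraphs. arXiv:2204.12455.
- [JST22] O. Janzer, B. Sudakov, I. Tomon. Small subgraphs with large average degree. arXiv:2207.02170.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
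- [MR02] M. Molloy, B. Reed. *Graph Colouring and the Probabilistic Method*. Springer, 2002.
- [Mye03] J. Myers. *Extremal theory of graph minors and directed graphs*. PhD thesis, Cambridge, 2003.
- [Pyb85] L. Pyber. Regular subgraphs of dense graphs. *Combinatorica*, 1985.
- [RRS06] V. Rödl, A. Ruciński, E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, 2006.
- [SH26] A. Schmidhuber, M. Hastings. A spectral proof of the hypergraph Moore bound. arXiv:2607.26028.
- [Tom24] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. *Adv. Combin.*, 2024.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [WAM19] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

## A Preparing the host graph

*Proof of Lemma 3.1.* For a graph $F$ with $v(F)$ vertices and average degree $d(F)$, put $\rho(F)=v(F)d(F)^{-s/(s-2)}$. If $\bar d<L$, then $N\le rL^3$ and Fact 1.1 suffices. Otherwise, let $F$ minimize $\rho$ among subgraphs of $G$ with average degree at least $L$. Then $\rho(F)\le\rho(G)\le r$.

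Every graph with $N'$ vertices and average degree $d'$ has a subgraph of average degree at least $d'/(100\log_2N')$ whose degrees are within a factor $4$ of each other [CJMM24, Lemma 1.9]. Apply this to a bipartite subgraph with at least half the edges of $F$, and call the result $F'$.

As in [Tom24], choose $H\subseteq F'$ maximizing $e(H)/v(H)^{1+1/L}$. Its average degree is at least $d(F')/\mathrm e$. By maximality, every degree is at least $e(H)/n\ge d/25$. Also $d\gtrsim d(F)$.

If $d<D$, then $v(F)\lesssim rD^3$ and Fact 1.1 applies to $F$. If $d\ge D$ and $K<D$, it applies to $H$. Otherwise (1) holds.

For a set of $\alpha n$ vertices with $\alpha\le1/2$, maximality bounds the edges inside it and inside its complement. The number of edges leaving it is therefore at least
$$e(H)\big(1-\alpha^{1+1/L}-(1-\alpha)\big)\ge\alpha e(H)/(2L).$$
So the conductance is $\Omega(1/L)$, and Cheeger's inequality gives (2).

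For (3), it suffices to treat $X$ and $Y$ on opposite sides. Some $Y'\subseteq Y$ of size $|X|$ spans, with $X$, average degree at least $e(X,Y)/|Y|$. Either this ratio is below $L$, or minimality gives
$$\big(e(X,Y)/|Y|\big)^{s/(s-2)}\le2|X|/\rho(F).$$
Now use $\rho(F)\gtrsim nd^{-s/(s-2)}$.

The same inequality gives $nd^{-s/(s-2)}\lesssim r$, which is the first part of (4). It also gives
$$n/d=n^{2/s}\big(nd^{-s/(s-2)}\big)^{1-2/s}\lesssim N^{2/s}\rho(G)^{1-2/s}=N/\bar d .$$
Hence $(n/d)^{2/s}\lesssim r$, which is the second part. ∎

*Proof of Lemma 3.2.* Lemma 3.1(3) gives, for $|X|\le|Y|$,
$$\mathbf 1_X^\top B\mathbf 1_Y\lesssim|Y|\big(1/d+(|X|/n)^{1-2/s}\big).\tag{8}$$

*Part (a).* First take $x=\mathbf 1_X$ with $X\neq\emptyset$, so the entries of $Bx$ lie in $[1/n,2]$. Put $\eta=1/d+(|X|/n)^{1/3}$, and let $Y=\{v:(Bx)(v)\ge t\}$ with $t\le2$.

If $|Y|\ge|X|$, then (8) gives $t\lesssim\eta$, while $t|Y|\le2|X|$. If $|Y|<|X|$, it gives $t|Y|\lesssim\eta|X|$. In both cases $t^2|Y|\lesssim\eta|X|$. Summing over dyadic $t$ yields $\|Bx\|_2^2\lesssim\eta|X|$. This proves (a) for indicators, since $\alpha^{1/3}\le\theta+\alpha/\theta^2$ for all $\alpha\ge0$.

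For general $x$, the coordinates below $\|x\|_\infty/n$ contribute at most $4\|x\|_2^2/n$. Split the others into $O(L)$ dyadic level sets and use the triangle inequality.

*Part (b), $s=3$.* The only case is $i=j=1$, where the row sum at $v$ is $\|B^3\mathbf 1_v\|_2^2$. We have $\|B\mathbf 1_v\|_2^2\le4/d$, and Lemma 3.1(4) gives $K\lesssim d^3$ and $K^3\lesssim d^2n$. Part (a) with $\theta=d/K$ gives $\|B^2\mathbf 1_v\|_2^2\lesssim d^{-2}+1/K$. This suffices if $K\le d^2$. Otherwise, take $\theta=d^2/K$ to obtain
$$\|B^3\mathbf 1_v\|_2^2\lesssim d^{-3}+1/K+K^2/(d^4n)\lesssim1/K .$$

*Part (b), $s\ge4$.* Put $f_v=KB^2(v,\cdot)$ and $\omega=K/d\lesssim K^{2/s}$. Then $\|f_v\|_1\le4K$ and $\|f_v\|_\infty\le4\omega$. With powers taken entrywise, the row sum at $v$ is
$$K^{-i-j}\sum_uB(v,u)\,(f_v^i)^\top Bf_u^j .$$
It suffices to prove $(f_v^i)^\top Bf_u^j\lesssim K$ for all $u,v$.

Let $Y=\{f_v\ge t\}$ be nonempty. A row of $B$ has entries at most $2/d$ and sum at most $2$, so
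$$t|Y|\le2\omega\max_{|X|=d}\mathbf 1_X^\top B\mathbf 1_Y .$$
If $|Y|\ge d$, then (8) gives $t\lesssim K/d^2+K/(d^{2/s}n^{1-2/s})\lesssim1$ by Lemma 3.1(4). So there is a threshold $4\le t_*\lesssim1$ such that $|Y|<d$ whenever $t\ge t_*$. Call the entries of size at least $t_*$ *heavy*. They can occur only if $K\ge d$.

For $t\ge t_*$, (8) and Lemma 3.1(4) give $t|Y|\lesssim\omega+d^{2/s}|Y|^{1-2/s}$. Hence $|Y|\lesssim\omega/t+dt^{-s/2}$. Summing over dyadic $t$, for $1\le l\le a$,
$$\sum_{v'\text{ heavy}}f_v(v')^l\lesssim\omega^a+d.\tag{9}$$
The other entries contribute $\lesssim K$, so $\|f_v^l\|_1\lesssim K$.

This handles $i=0$ or $j=0$. It also bounds all terms of $(f_v^i)^\top Bf_u^j$ in which at least one of the two entries is not heavy. The remaining terms occur only for $s=2a+1$ and $K\ge d$. By (9) they total
$$\lesssim(\omega^a+d)^2/d\lesssim\omega^s/K+d\lesssim K.\qquad∎$$

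*Proof of Lemma 3.3.* Assign the vertices to classes independently, with probabilities equal to the rates. All rates are $\gtrsim1$ and $d\ge D$, so Chernoff's inequality gives the degree statement with probability $1-o(1)$.

Let $M$ be the normalized biadjacency matrix of $H$, and let $M_0$ be $M$ minus its top singular component. Then $\|M_0\|\le1-L^{-3}$. The rows and columns of $M_0$ are orthogonal projections of those of $M$, so their squared norms are at most $25/d$.

We use the matrix Chernoff inequality [Tro12]. If independent positive semidefinite matrices of dimension at most $n$ have norm at most $R$, and their expected sum has norm at most $\mu$, then the norm of their sum exceeds $(1+\delta)\mu$ with probability at most $n\exp(-\delta^2\mu/(3R))$.

Apply it to the outer products of the columns sampled into $U_i$, and then to the sampled rows of the resulting matrix. With probability $1-o(1)$, for every $i$,
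$$\|M_0[U_i]\|\le(1+\delta)q(1-L^{-3}).$$
This bounds the second singular value of $M[U_i]$. Renormalizing by the degrees in $H[U_i]$ multiplies singular values by at most $1/((1-\delta)q)$. The result is at most $1-L^{-3}/2$. ∎
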